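# ALLOCATION-UNIFORM BOUNDS FOR HETEROSCEDASTIC METAMODELING: THE SHARP WORST-CASE PRICE UNDER NORMAL NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the cost of making a uniform error bound hold for all replication allocations at once, so that the number of outputs retained at each of $k$ fixed design points may depend on the outputs in any way. Under sub-Gaussian noise, stochastic kriging achieves this when $\sqrt{2k}+3$ is added to the multiplier of the nominal bound. Under normal noise, a predictor built from running means needs only $\sqrt k$ plus a constant times the nominal multiplier. For every nonzero continuous kernel on a cube, both leading constants are sharp in the worst case over designs: no predictor improves on $\sqrt k$, and stochastic kriging does not improve on $\sqrt{2k}$. Both bounds remain valid when the variances are replaced by time-uniform upper confidence limits. For normal noise on refining grids, with zero counts allowed and a norm condition on the noise standard deviation, we also find the exact limiting half-width. It can be as large as the standard error of a single design point.

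## 1 INTRODUCTION

Stochastic kriging (SK, Ankenman et al. 2010) estimates a response surface by pooling replicated simulation outputs across design points. When the noise variances are known, the nominal bound of Kirschner and Krause (2018) covers the whole surface with a multiple of the predictive standard deviation. Zhang and Chen (2022) proposed empirical versions of this bound. One of them uses the confidence sequences of Howard et al. (2021), which control each variance for all replication counts simultaneously. This raises the question of whether the bound on the surface can also hold for all counts simultaneously. The nominal bound allows the counts to depend on outputs already recorded. It does not cover counts that depend on outputs left out, as happens when streams are cut back after inspection or when a deadline interrupts runs whose durations depend on their outputs (Glynn and Heidelberger 1991).

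Recent uniform bounds treat non-Gaussian noise under fixed designs (Teutsch et al. 2026) and estimated variances under sequential batches (Wang et al. 2026). Lattimore (2023) and Hu and Simchi-Levi (2026) show that sequential designs can force the log-determinant in the nominal multiplier. In these works, and in the multi-stream inequalities of Kaufmann and Koolen (2021), sampling never anticipates future outputs. Closer to our question, Shin et al. (2021) study individual sample means after rewinding, and Manole and Ramdas (2023) give bounds that are uniform over two sample sizes. Selective loss of individual observations is treated by Manski (2003) and Ma et al. (2024). Simultaneous coverage over all counts can be obtained from a separate confidence sequence for each sample mean, at the cost of an iterated logarithm per design point. We know of no earlier lower bound or sharp constant for the metamodeling problem.

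In this paper, we show that the price is an additive term of order $\sqrt k$ in the multiplier, even when the log-determinant is only of order $\ln k$. We identify its worst-case constant under normal noise and show that SK misses it by a factor of $\sqrt2$. Section 2 reviews the nominal bound and defines allocation-uniform coverage. Section 3 gives the lower bounds and the constructions that match them. Section 4 evaluates the lower bound for a queueing example and concludes.

## 2 REVIEW ON THE NOMINAL UNIFORM BOUND

Let $\mathscr X=[0,1]^d$. Let $K$ be a nonzero continuous kernel with reproducing kernel Hilbert space $\mathscr H$, and write $K_{\mathbf x}=K(\mathbf x,\cdot)$. The unknown function satisfies $\|f\|_K\le B$, and the variance function $\mathsf V$ is continuous and positive. Fix $B,\tau>0$, $\delta\in(0,1/2)$, and design points $\mathbf x_1,\dots,\mathbf x_k$. For any function $h$, put $h_i=h(\mathbf x_i)$. Design point $i$ has an output stream $y_{ij}=f_i+\varepsilon_{ij}$, $j\ge1$.

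**Assumption 1** The $\varepsilon_{ij}$ are independent, have mean zero, and are identically distributed in $j$. They satisfy $\mathbb Ee^{\lambda\varepsilon_{ij}}\le e^{\lambda^2\mathsf V_i/2}$ for all $\lambda\in\mathbb R$.

By *normal noise* we mean the special case $\varepsilon_{ij}\sim N(0,\mathsf V_i)$. The standard normal distribution function is $\Phi$. The averages of the first $t$ outputs and noise terms are $\bar y_i(t)$ and $\bar\varepsilon_i(t)$.

An *allocation* $\mathbf n\in\{0,1,\dots\}^k$ retains the first $n_i$ outputs at $\mathbf x_i$. Terms with $n_i=0$ are omitted from sums that involve the retained outputs. Weights $\mathbf w$ are *admissible* for $\mathbf n$ if $0\le w_i\le n_i/\mathsf V_i$ for all $i$. Put
$$\|h\|_{\mathbf w}^2=\sum_iw_ih_i^2,\qquad \mathbf A=\tau^{-2}\mathscr I+\sum_iw_iK_{\mathbf x_i}\otimes K_{\mathbf x_i},$$
where $\mathscr I$ is the identity. The SK predictor, predictive variance, and nominal multiplier are
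$$\mu_{\mathbf w}=\mathbf A^{-1}\sum_iw_i\bar y_i(n_i)K_{\mathbf x_i},\qquad \sigma_{\mathbf w}^2(\mathbf x)=\langle K_{\mathbf x},\mathbf A^{-1}K_{\mathbf x}\rangle,\qquad \beta_{\mathbf w}(\delta)=\sqrt{\gamma_{\mathbf w}+2\ln(1/\delta)}+B/\tau .$$
Here $\gamma_{\mathbf w}=\ln\det(\mathbf I_k+\tau^2\mathrm{diag}(\mathbf w)K(\mathbf X,\mathbf X))$, and $K(\mathbf X,\mathbf X)$ is the kernel matrix of the design. Equivalently, $\gamma_{\mathbf w}=\ln\det(\tau^2\mathbf A)$ on the span $\mathscr H_0$ of the $K_{\mathbf x_i}$. By the Cauchy–Schwarz inequality,
$$\sigma_{\mathbf w}(\mathbf x)=\max\{h(\mathbf x):\tau^{-2}\|h\|_K^2+\|h\|_{\mathbf w}^2\le1\}.\tag{1}$$
We use the subscript $\mathbf n$ when $w_i=n_i/\mathsf V_i$ for all $i$.

**Lemma 1** (Lemma 7 in Kirschner and Krause 2018) Let Assumption 1 hold. Suppose that each replication is assigned to a design point using only earlier outputs. With probability at least $1-\delta$, every allocation $\mathbf n$ visited satisfies $|\mu_{\mathbf n}(\mathbf x)-f(\mathbf x)|\le\beta_{\mathbf n}(\delta)\sigma_{\mathbf n}(\mathbf x)$ for all $\mathbf x$.

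**Definition 1** A *bound* consists of intervals $I_{\mathbf n}(\mathbf x)$ computed from $\mathbf n$ and the retained outputs. Their half-widths are denoted by $r_{\mathbf n}(\mathbf x)$. The bound is *allocation-uniform above* $\mathbf n^0$ if, whenever $\|f\|_K\le B$,
$$\mathbb P\big(f(\mathbf x)\in I_{\mathbf n}(\mathbf x)\text{ for all }\mathbf x\in\mathscr X\text{ and all }\mathbf n\ge\mathbf n^0\big)\ge1-\delta .$$

The vector $\mathbf n^0$ represents a guaranteed pilot sample. It is zero unless specified.

## 3 MAIN RESULTS

Section 3.1 gives a lower bound for all predictors. Sections 3.2 and 3.3 construct allocation-uniform bounds from SK and from running means, respectively. Section 3.4 proves that both leading constants are sharp and treats refining grids. All lower bounds allow the variances to be known.

### 3.1 Coupling-Based Lower Bound

Two output streams with different means can agree exactly for a long time. The next lemma is a known maximal agreement coupling, and we include its short proof by time inversion.

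**Lemma 2** (Ernst et al. 2019; Hummel and Jaffe 2023) Let $a\in\mathbb R$. On one probability space there are an i.i.d. $N(a,1)$ sequence $(y_j^+)$, an i.i.d. $N(-a,1)$ sequence $(y_j^-)$, and $Q\sim\chi_1^2$ such that $y_j^+=y_j^-$ whenever $ja^2\le Q$.

*Proof.* The case $a=0$ is trivial. Otherwise, let $W$ be a standard Brownian motion and let $H$ be its hitting time of $-a$. Define $W'=-W$ up to time $H$ and $W'=W+2a$ afterward. By the reflection principle, $W'$ is a standard Brownian motion and $\mathbb P(H\le s)=2\Phi(-|a|/\sqrt s)$. Hence $Q=a^2/H\sim\chi_1^2$.

By time inversion, $at+tW(1/t)$ and $-at+tW'(1/t)$ are Brownian motions started at zero with drifts $a$ and $-a$. They agree for $t\le1/H=Q/a^2$. Take their increments over unit intervals. □

**Theorem 1** Assume normal noise, let a bound be allocation-uniform above $\mathbf n^0$, and let $\|h\|_K\le B$. The outputs under $f=h$ can be coupled with i.i.d. $\chi_1^2$ variables $Q_1,\dots,Q_k$ so that the following holds with probability at least $2\Phi(-\|h\|_{\mathbf n^0})-2\delta$. Every $\mathbf n\ge\mathbf n^0$ with
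$$(n_i-n_i^0)h_i^2\le\mathsf V_iQ_i,\qquad i=1,\dots,k,\tag{2}$$
satisfies $r_{\mathbf n}(\mathbf x)\ge|h(\mathbf x)|$ for all $\mathbf x$.

*Proof.* We couple the outputs under $h$ with those under $-h$. The two pilot samples are normal vectors with equal covariance, whose means are at Mahalanobis distance $2\|h\|_{\mathbf n^0}$. A maximal coupling makes them equal with probability $2\Phi(-\|h\|_{\mathbf n^0})$. Independently for each $i$, couple the remaining outputs by Lemma 2, taking $a=h_i/\sqrt{\mathsf V_i}$ and rescaling by $\sqrt{\mathsf V_i}$.

With at least the stated probability, the pilots agree and the coverage events for both $h$ and $-h$ occur. Every allocation satisfying (2) then retains identical data under the two functions. The resulting interval at $\mathbf x$ contains both $h(\mathbf x)$ and $-h(\mathbf x)$. □

**Remark 1** Suppose that all $h_i\ne0$ and all $n_i^0\ge1$. The largest allocation satisfying (2) has $\|h\|_{\mathbf n}^2\ge\sum_iQ_i\sim\chi_k^2$. Thus $k$ degrees of freedom appear however smooth the kernel is.

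**Corollary 1** Assume normal noise, let a bound be allocation-uniform above $\mathbf n^0$, and put $s_0=\max_{\mathbf x}\sigma_{\mathbf n^0}(\mathbf x)/\sqrt{\mathsf V(\mathbf x)}$. For every $m>0$, there are $f$ with $\|f\|_K\le B$ and output-dependent counts $n_i=n_i^0+\lfloor mQ_i\rfloor$ such that, with probability at least $0.6-2\delta$,
$$\sup_{\mathbf x}\frac{r_{\mathbf n}(\mathbf x)}{\sqrt{\mathsf V(\mathbf x)}}\ge\min\Big\{\frac{s_0}2,\ \frac{Bs_0}\tau,\ \frac1{\sqrt m}\Big\}.$$

*Proof.* Let $\mathbf x^*$ attain $s_0$, and let $h^*$ attain (1) at $\mathbf x^*$ for the allocation $\mathbf n^0$. Then $|h^*|\le s_0\sqrt{\mathsf V}$, with equality at $\mathbf x^*$. Take $h=ch^*$ with $c=\min\{1/2,\,B/\tau,\,1/(s_0\sqrt m)\}$. We have $\|h\|_K\le B$, $\|h\|_{\mathbf n^0}\le1/2$, and $mh_i^2\le\mathsf V_i$. Apply Theorem 1 and note that $2\Phi(-1/2)>0.6$. □

Corollary 1 holds for every design. Up to constants, the worst-case width is no smaller than the better of two options: kriging the pilot alone, or using $m$ replications from one design point.

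### 3.2 Kriging-Based Allocation-Uniform Bound

We apply the method of mixtures (see Abbasi-Yadkori et al. 2011) after maximizing over the length of each stream.

**Theorem 2** Under Assumption 1, the following holds with probability at least $1-\delta$ for all $\mathbf n$, all admissible $\mathbf w$, and all $\mathbf x$:
$$|\mu_{\mathbf w}(\mathbf x)-f(\mathbf x)|\le\big(\sqrt{2k}+3+\beta_{\mathbf w}(\delta)\big)\sigma_{\mathbf w}(\mathbf x).$$

*Proof.* Put $S=\sum_iw_i\bar\varepsilon_i(n_i)K_{\mathbf x_i}$ and $R^2=\langle S,\mathbf A^{-1}S\rangle$. Since $\mu_{\mathbf w}-f=\mathbf A^{-1}(S-\tau^{-2}f)$, the error at $\mathbf x$ is at most $(R+B/\tau)\sigma_{\mathbf w}(\mathbf x)$. It remains to bound $R$.

For $u\in\mathbb R$, define
$$M_i(u)=\max\Big\{0,\ \sup_{t\ge1}\frac t{\mathsf V_i}\Big(u\bar\varepsilon_i(t)-\frac{u^2}2\Big)\Big\}.\tag{3}$$
The exponential of the expression inside the supremum is a nonnegative supermartingale started at one. Ville's inequality gives $\mathbb P(M_i(u)\ge z)\le e^{-z}$. Hence $\mathbb Ee^{\theta M_i(u)}\le(1-\theta)^{-1}$ for $0<\theta<1$.

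For each integer $s\ge1$, put $\theta_s=s/(s+\sqrt k)$ and let $P_s$ be the law $N(0,\tau^2\theta_s^{-1}\mathscr I)$ on $\mathscr H_0$. By independence of the streams, Markov's inequality, and a union bound, with probability at least $1-\delta$,
$$\int\exp\Big(\theta_s\sum_iM_i(g_i)\Big)P_s(dg)\le\frac{2^s}{\delta(1-\theta_s)^k}\quad\text{for all }s\ge1.\tag{4}$$
This event involves neither $\mathbf n$ nor $\mathbf w$.

Admissibility and $M_i\ge0$ imply $\sum_iM_i(g_i)\ge\langle S,g\rangle-\|g\|_{\mathbf w}^2/2$. Completing the square shows that the integral in (4) is at least $\exp(\theta_sR^2/2-\gamma_{\mathbf w}/2)$. With $\ell^2=\gamma_{\mathbf w}+2\ln(1/\delta)$, we obtain
$$\theta_sR^2\le-2k\ln(1-\theta_s)+\ell^2+2s\ln2 .$$
Choose $s=\lceil\ell+2\rceil$, so that $\ell^2+2s\ln2\le s^2$. Since $-\ln(1-\theta)\le\theta+\theta^2/(2(1-\theta))$,
$$R^2\le2k+\frac{k\theta_s}{1-\theta_s}+\frac{s^2}{\theta_s}=2k+2s\sqrt k+s^2\le(\sqrt{2k}+s)^2 .$$
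The result follows from $s\le\ell+3$. □

### 3.3 Running Mean-Based Allocation-Uniform Bound

SK uses only the last running mean of each stream, which is the one most affected by selecting $n_i$. We instead let every running mean vote between two candidate functions. Wrong votes are controlled through the number of running means that miss their target by a given margin, a quantity studied by Heyde (1975). Uniformity over candidates comes from Gaussian perturbation, as in Catoni and Giulini (2017).

Fix an integer $t_0\ge0$ and a number $\kappa\ge1$. For $g,h\in\mathscr H$, define
$$D(g,h)=2\sum_i\frac{w_i}{n_i}\,h_i^2\;\#\{t:\ t_0<t\le n_i,\ h_i(\bar y_i(t)-g_i-h_i)\ge0\}.$$
This is a weighted count of the running means that lie beyond $g+h$, as seen from $g$. Let $\xi\sim N(0,\mathbf A^{-1})$ on $\mathscr H_0$, put $\rho=\sqrt{\kappa k}+4\beta_{\mathbf w}(\delta/2)$, and define
$$\mathscr C=\big\{g:\ \|g\|_K\le B,\ \ \mathbb E_\xi D(g,h+\xi)\le\rho^2\text{ whenever }\|h\|_K\le B\big\}.$$
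Let $\tilde\mu_{\mathbf w}(\mathbf x)$ be the midpoint of $\inf_{g\in\mathscr C}g(\mathbf x)$ and $\sup_{g\in\mathscr C}g(\mathbf x)$, or zero if $\mathscr C$ is empty.

**Theorem 3** (a) Assume normal noise and take $t_0=0$ and $\kappa=1$. With probability at least $1-\delta$, for all $\mathbf n$, all admissible $\mathbf w$, and all $\mathbf x$,
$$|\tilde\mu_{\mathbf w}(\mathbf x)-f(\mathbf x)|\le\big(\sqrt k+5\beta_{\mathbf w}(\delta/2)\big)\sigma_{\mathbf w}(\mathbf x).\tag{5}$$
(b) For each $\eta>0$, there are $t_0$, $\kappa$, and $n_0$, depending only on $\eta$, for which the same conclusion holds under Assumption 1 over all $\mathbf n$ with $\min_in_i\ge n_0$, with the right-hand side of (5) multiplied by $1+\eta$.

*Proof.* In case (a), set $\alpha=1$. In case (b), set $\kappa=1+\eta$ and $\alpha=1/\kappa$. Take $t_0$ from Lemma 3 in Appendix A, and choose $n_0\ge1$ with $1-t_0/n_0\ge\alpha$. In both cases $n_i-t_0\ge\alpha n_i$. Write $\beta=\beta_{\mathbf w}(\delta/2)$. Since $0\le1-1/z\le\ln z$ for $z\ge1$, taking traces on $\mathscr H_0$ gives
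$$\mathbb E_\xi\|\xi\|_{\mathbf w}^2=\mathrm{tr}\big(\mathscr I-(\tau^2\mathbf A)^{-1}\big)\in[0,\gamma_{\mathbf w}].\tag{6}$$

We first show that $\mathscr C$ contains $f$. Set $X_i(0)=0$ and, for $u\neq0$,
$$X_i(u)=\frac{2u^2}{\mathsf V_i}\,\#\{t>t_0:\ u\bar\varepsilon_i(t)\ge u^2\}.\tag{7}$$
Put $U(h)=\sum_iX_i(h_i)$ and $G(h)=(\sqrt{U(h)}-\sqrt{\kappa k})_+^2/16$. Admissibility gives $D(f,h)\le U(h)$ for every allocation. Lemmas 3 and 4 give $\mathbb Ee^{G(h)/2}\le2$ for each fixed $h$.

Let $P$ be the law $N(0,\tau^2\mathscr I)$ on $\mathscr H_0$. By Markov's inequality, $\int e^{G/2}dP\le2/\delta$ with probability at least $1-\delta$. We work on this event, which involves neither $\mathbf n$ nor $\mathbf w$.

Given $\|h\|_K\le B$, let $\Pi h$ be its projection onto $\mathscr H_0$. It has the same values as $h$ at the design points. Let $P'$ be the law of $\Pi h+\xi$. By the formula for Gaussian relative entropy and (6),
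$$2\,\mathrm{KL}(P'\|P)=\tau^{-2}\|\Pi h\|_K^2+\gamma_{\mathbf w}-\mathrm{tr}\big(\mathscr I-(\tau^2\mathbf A)^{-1}\big)\le B^2/\tau^2+\gamma_{\mathbf w}.$$
The Donsker–Varadhan inequality, $\int\varphi\,dP'\le\mathrm{KL}(P'\|P)+\ln\int e^\varphi dP$, applied to $\varphi=G/2$, gives $\int G\,dP'\le\beta^2$. Since $\sqrt U\le\sqrt{\kappa k}+4\sqrt G$, Minkowski's inequality yields $\mathbb E_\xi U(h+\xi)\le\rho^2$. Hence $f\in\mathscr C$.

We next bound the diameter of $\mathscr C$. Let $g,g'\in\mathscr C$ and $h=(g'-g)/2$, so that $\|h\|_K\le B$. The statistics $D(g,h+\xi)$ and $D(g',-h+\xi)$ use the same threshold, because $g+h+\xi=g'-h+\xi$. If $|\xi_i|<|h_i|$, then $h_i+\xi_i$ and $-h_i+\xi_i$ have opposite signs, and both have magnitude at least $|h_i|-|\xi_i|$. Each running mean with $t_0<t\le n_i$ is then counted by at least one of the two statistics. Therefore
$$D(g,h+\xi)+D(g',-h+\xi)\ge2\alpha\sum_iw_i(|h_i|-|\xi_i|)_+^2 .$$
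The left-hand side has $\xi$-expectation at most $2\rho^2$. Using $|h_i|\le(|h_i|-|\xi_i|)_++|\xi_i|$, Minkowski's inequality, and (6), we obtain $\|h\|_{\mathbf w}\le\rho/\sqrt\alpha+\sqrt{\gamma_{\mathbf w}}$. By (1),
$$\frac{|g'(\mathbf x)-g(\mathbf x)|}2\le\big(\|h\|_{\mathbf w}+B/\tau\big)\sigma_{\mathbf w}(\mathbf x)\le\sqrt{\kappa/\alpha}\,(\sqrt k+5\beta)\,\sigma_{\mathbf w}(\mathbf x).$$
Since $f\in\mathscr C$, the midpoint is within this distance of $f(\mathbf x)$. Finally, $\sqrt{\kappa/\alpha}$ equals $1$ in case (a) and $1+\eta$ in case (b). □

**Remark 2** Uniformity over $\mathbf w$ makes both bounds empirical. Let statistics $\overline{\mathsf V}_i(t)\in(0,\infty]$ of the first $t$ outputs satisfy $\overline{\mathsf V}_i(t)\ge\mathsf V_i$ for all $i$ and $t$ with probability at least $1-\delta'$. Howard et al. (2021) supply such limits for normal noise. On that event, $w_i=n_i/\overline{\mathsf V}_i(n_i)$ is admissible. Theorems 2 and 3 therefore hold with these weights with probability at least $1-\delta-\delta'$. Unlike the argument of Zhang and Chen (2022), this needs neither lower variance limits nor a passage to $n_i\to\infty$.

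### 3.4 Sharpness of the Bounds

The multipliers in Theorems 2 and 3(a) are at most $c\sqrt k+C\beta_{\mathbf n}(\delta)$ for an absolute constant $C$, with $c=\sqrt2$ and $c=1$, respectively. Neither value of $c$ can be lowered.

**Theorem 4** Assume normal noise with $\mathsf V\equiv1$. Fix $K$, $B$, $\tau$, $\delta$, an integer $n_0\ge1$, and $c,C\ge0$. Consider bounds with half-width
$$\big(c\sqrt k+C\beta_{\mathbf n}(\delta)\big)\sigma_{\mathbf n}(\mathbf x).\tag{8}$$
(a) If $c<1$, then for every sufficiently large $k$ there are $k$ distinct design points for which no such bound is allocation-uniform above $(n_0,\dots,n_0)$, whatever its center.

(b) If $c<\sqrt2$, the same conclusion holds for the bound centered at $\mu_{\mathbf n}$.

*Proof.* Choose $\mathbf x_0$ with $K_0=K(\mathbf x_0,\mathbf x_0)>0$. First place all $k$ streams at $\mathbf x_0$. With $N=\sum_in_i$ and $\Sigma$ the sum of the retained outputs,
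$$\sigma_{\mathbf n}^{-2}(\mathbf x_0)=N+\frac1{\tau^2K_0},\qquad\gamma_{\mathbf n}=\ln(1+\tau^2K_0N),\qquad\mu_{\mathbf n}(\mathbf x_0)=\sigma_{\mathbf n}^2(\mathbf x_0)\Sigma .\tag{9}$$
For fixed counts and outputs, these three quantities are continuous in the design. By Fatou's lemma, a strict inequality between continuous functions of them that has probability greater than $p$ still does so for distinct points sufficiently near $\mathbf x_0$, provided the law of the counts and outputs involved is unchanged.

(a) Take $n_i=n_0+\lfloor(k-1)^2Q_i\rfloor$, with the $Q_i$ i.i.d. $\chi_1^2$. Then $N/k^3\to1$ in probability. By (9), the half-width (8) at $\mathbf x_0$ is $(c+o_{\mathbb P}(1))/k$. It is therefore less than $1/k$ with probability tending to one, an event that depends only on the counts.

Put $h=K_{\mathbf x_0}/(kK_0)$. Choose distinct design points close enough to $\mathbf x_0$ that the last conclusion persists and $|h_i|\le1/(k-1)$. Then (2) holds, $\|h\|_K\to0$, and $\|h\|_{\mathbf n^0}^2\le n_0k/(k-1)^2\to0$. If the bound were allocation-uniform, Theorem 1 would give $r_{\mathbf n}(\mathbf x_0)\ge h(\mathbf x_0)=1/k$ with probability at least $1-2\delta-o(1)$. This is a contradiction for large $k$.

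(b) Take $f=0$ and a small $\lambda>0$. Let $n_i$ maximize $t(\lambda\bar y_i(t)-\lambda^2/2)$ over $n_0\le t\le\lambda^{-3}$, and call the maximum $M_i'$. By Brownian scaling, $M_i'$ is distributed as the maximum of $W(s)-s/2$ over the corresponding grid $s=\lambda^2t$.

As $\lambda\to0$, this maximum tends to $M=\sup_{s\ge0}(W(s)-s/2)$, which is exponential with mean one. For small $\lambda$, its absolute value is at most $M+\sup_{s\le1}|W(s)|+1$. By dominated convergence, we can fix $\lambda$ with $2\mathbb EM_1'>c^2$.

Now $\Sigma=\lambda^{-1}\sum_iM_i'+\lambda N/2\ge(2N\sum_iM_i')^{1/2}$ whenever $\sum_iM_i'\ge0$. Also $k\le N\le k\lambda^{-3}$. By (9) and the law of large numbers,
$$\frac{\mu_{\mathbf n}(\mathbf x_0)}{\sigma_{\mathbf n}(\mathbf x_0)}\ge\Big(\sqrt{2\mathbb EM_1'}-o_{\mathbb P}(1)\Big)\sqrt k,\qquad\beta_{\mathbf n}(\delta)=O(\sqrt{\ln k}).$$
The bound is strictly violated with probability tending to one. Since $f=0$, the law of the outputs does not depend on the design. The violation therefore persists for nearby distinct points. □

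Theorem 4 uses clustered designs. On a refining grid, we can identify the width itself for each distribution of the counts. Let $F$ be a law on $\{0,1,\dots\}$ with tails $q_t=F([t,\infty))$ and $q_1>0$. Define
$$\omega(F)=\inf_{t\ge1:\ q_t>0}\frac{\Phi^{-1}(1-q_t/2)}{\sqrt t}.$$
An *$F$-allocation* has counts that are i.i.d. with law $F$, with arbitrary dependence between counts and outputs.

**Theorem 5** Assume normal noise with known $\mathsf V$, and let the design be a regular grid of $k$ points.

(a) There are allocation-uniform bounds, not depending on $F$, such that for all $F$-allocations and all $\eta>0$,
$$\mathbb P\big(r_{\mathbf n}(\mathbf x)\le\omega(F)\sqrt{\mathsf V(\mathbf x)}+\eta\text{ for all }\mathbf x\big)\to1\quad\text{as }k\to\infty.$$

(b) Suppose that $\sqrt{\mathsf V}\in\mathscr H$ and $\omega(F)\|\sqrt{\mathsf V}\|_K\le B$. For every $k$, there are $f$ with $\|f\|_K\le B$ and an $F$-allocation under which every allocation-uniform bound satisfies
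$$\mathbb P\big(r_{\mathbf n}(\mathbf x)\ge\omega(F)\sqrt{\mathsf V(\mathbf x)}\text{ for all }\mathbf x\big)\ge1-2\delta .$$

*Proof.* (a) We use a quantile bound of the kind familiar for missing data (Manski 2003). Partition $\mathscr X$ into $J=\lfloor k^{1/(2d)}\rfloor^d$ congruent cubes. Each contains a number $k'$ of design points of order $\sqrt k$. Let $b_k$ be $B$ times the supremum of $\|K_{\mathbf x}-K_{\mathbf x'}\|_K$ over pairs in a common cube. Then $b_k\to0$, and $f$ varies by at most $b_k$ on each cube.

For each cube and each $t$, the variables $z_{it}=\sqrt{t/\mathsf V_i}\,\bar\varepsilon_i(t)$, retained or not, are i.i.d. standard normal. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), their empirical distribution function deviates from $\Phi$ by more than $u$ with probability at most $2e^{-2k'u^2}$. Hence, with probability at least $1-\delta$, the deviation is at most
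$$e_t=\sqrt{\frac{\ln(2Jt(t+1)/\delta)}{2k'}}$$
for all cubes and all $t$.

Fix an allocation and a cube. Let $p_t$ be the fraction of its design points with $n_i\ge t$, and let $\mathsf V^*$ be the supremum of $\mathsf V$ on the cube. When $p_t>2e_t$, let $m_t$ be a median of $\bar y_i(t)$ over those points.

Suppose that $m_t-f(\mathbf x)-b_k=z\sqrt{\mathsf V^*/t}>0$ for some $\mathbf x$ in the cube. Then a fraction at least $p_t/2$ of the cube's design points have $z_{it}\ge z$, so $p_t/2\le\Phi(-z)+e_t$. Together with the symmetric argument, this gives
$$|m_t-f(\mathbf x)|\le b_k+\sqrt{\mathsf V^*/t}\;\Phi^{-1}(1-p_t/2+e_t).\tag{10}$$
Report the shortest of these intervals, or $\mathbb R$ if there is none. This bound is allocation-uniform.

To bound its width, fix $t$ nearly attaining $\omega(F)$. Hoeffding's inequality gives $p_t\to q_t$ in probability, uniformly over cubes. Also $e_t\to0$ and $\mathsf V^*-\mathsf V(\mathbf x)\to0$ uniformly. The claim follows from (10).

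(b) Write $\omega=\omega(F)$, and apply Theorem 1 with $h=\omega\sqrt{\mathsf V}$ and $\mathbf n^0=\mathbf 0$. The variables $2\Phi(-\sqrt{Q_i})$ are independent and uniform on $(0,1)$. Thus
$$n_i=\#\{t\ge1:\ 2\Phi(-\sqrt{Q_i})\le q_t\}$$
defines an $F$-allocation. Since $q_t\le2\Phi(-\omega\sqrt t)$ for every $t$, we have $\omega^2n_i\le Q_i$, which is (2). □

**Remark 3** If $F$ has mean $m$, then $m=\sum_tq_t\le\int_0^\infty2\Phi(-\omega\sqrt t)\,dt=\omega^{-2}$. Hence $\omega(F)\le m^{-1/2}$. The law of $\lfloor mQ\rfloor$ has mean between $m-1$ and $m$ and has $\omega(F)=m^{-1/2}$ exactly. If zero counts cannot occur, then $\omega(F)=0$, and Corollary 1 gives the relevant restriction at finite $k$.

**Remark 4** The allocations in Theorem 1 depend on the entire future of each stream. A smaller positive limit arises if only one output per stream is withheld. Take $h=a\sqrt{\mathsf V}$ with $a>0$ and $\|h\|_K\le B$. Couple the outputs under $\pm h$ maximally one at a time, and stop just before the first disagreement. The counts are geometric, with mean $m$ given by $m/(m+1)=2\Phi(-a)$. As in Theorem 1, a bound valid under both stopping rules contains $\pm h$ with probability at least $1-2\delta$. Since $\Phi(a)-1/2\le a/\sqrt{2\pi}$, its half-width is then at least $\sqrt{\pi\mathsf V(\mathbf x)/2}\,/(m+1)$, for every $k$.

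## 4 NUMERICAL EVALUATIONS

We evaluate Theorem 5(b) for the M/M/1 example of Zhang and Chen (2022). The lower bounds below come from the formula, and no new simulation is involved.

**Setup.** The input space is $[0.3,0.9]$, and $\mathsf V(x)=2x(1+x)/(1000(1-x)^4)$. We idealize the outputs as normal. The function $\sqrt{\mathsf V}$ is smooth, so it lies in the space of every Matérn kernel on this interval. We use such a kernel, assume $B\ge\|\sqrt{\mathsf V}\|_K/\sqrt m$, and take counts distributed as $\lfloor mQ\rfloor$.

**Summary of results.** The average of $\sqrt{\mathsf V}$ over the interval is approximately $0.747$. The worst-case average half-width of an allocation-uniform bound is therefore at least about $0.747/\sqrt m$, for every $k$. Table 1 lists this value next to the half-widths that Zhang and Chen (2022) report for their largest design. Their values use exactly $m$ replications per point and serve only to indicate scale.

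Table 1: Lower bounds on the average half-width, and reported average half-widths for $k=256$.

| $m$ | 5 | 10 | 15 | 45 | 55 | 65 |
|---|---|---|---|---|---|---|
| Lower bound, any $k$ | 0.33 | 0.24 | 0.19 | 0.11 | 0.10 | 0.09 |
| Nominal bound with sample variances | 0.43 | 0.34 | 0.31 | 0.22 | 0.20 | 0.19 |
| Metamodel-based empirical bound | 1.69 | 0.73 | 0.50 | 0.26 | 0.23 | 0.22 |

The lower bound is already about half or more of the reported nominal half-width, and adding design points does not reduce it.

To conclude, uniformity over replication counts extends from the variance limits to the response surface, but it restricts pooling across design points. Under normal noise and in the worst case over designs, the leading term of the multiplier is $\sqrt k$ for the best predictor and $\sqrt{2k}$ for SK. We have not given an efficient algorithm for the predictor in Theorem 3, nor determined the sharp constant for general sub-Gaussian noise with small counts.

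## A APPENDIX

**Lemma 3** Under Assumption 1, the variables in (7) satisfy $\mathbb P(X_i(u)\ge z)\le e^{-z/4}$. Under normal noise, $\mathbb EX_i(u)\le1$. For each $\eta>0$, there is $t_0$, depending only on $\eta$, such that $\mathbb EX_i(u)\le1+\eta$ for all $u$ and all noise laws satisfying Assumption 1.

*Proof.* Assume $u\neq0$. If $t$ is counted in (7), then (3) gives $tu^2/(2\mathsf V_i)\le M_i(u)$. At most $2\mathsf V_iM_i(u)/u^2$ positive integers have this property. Hence $X_i(u)\le4M_i(u)$, which gives the tail bound.

By scaling and a change of sign, assume $\mathsf V_i=1$ and $u>0$. Then
$$\mathbb EX_i(u)=2u^2\sum_{t>t_0}\mathbb P\big(\sqrt t\,\bar\varepsilon_i(t)\ge u\sqrt t\big).$$
Under normal noise, this is at most $\int_0^\infty2\Phi(-\sqrt s)\,ds=1$.

In general, the noise has standard deviation $v\le1$, and its third absolute moment is bounded by an absolute constant. Let $t>t_0\ge1$ and $z>0$. If $v\le t_0^{-1/10}$, Chebyshev's inequality bounds $\mathbb P(\sqrt t\,\bar\varepsilon_i(t)\ge z)$ by $t_0^{-1/5}z^{-2}$. Otherwise, the Berry–Esseen theorem bounds it by $\Phi(-z/v)+C_0v^{-3}t^{-1/2}\le\Phi(-z)+C_0t_0^{-1/5}$, where $C_0\ge1$ is absolute. The probability is also at most $e^{-z^2/2}$. Thus
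$$\mathbb P\big(\sqrt t\,\bar\varepsilon_i(t)\ge z\big)\le\Phi(-z)+\min\big\{e^{-z^2/2},\ C_0t_0^{-1/5}(1+z^{-2})\big\}.$$
The right-hand side decreases in $z$. Comparing the sum with an integral gives
$$\mathbb EX_i(u)\le1+2\int_0^\infty\min\big\{e^{-s/2},\ C_0t_0^{-1/5}(1+1/s)\big\}\,ds .$$
The integral tends to zero as $t_0\to\infty$ by dominated convergence. □

**Lemma 4** Let $\kappa\ge1$. Let $X_1,\dots,X_k\ge0$ be independent, with $\mathbb EX_i\le\kappa$ and $\mathbb P(X_i\ge z)\le e^{-z/4}$. Put $U=\sum_iX_i$ and $G=(\sqrt U-\sqrt{\kappa k})_+^2/16$. Then $\mathbb Ee^{G/2}\le2$.

*Proof.* The tail bound gives $\mathbb EX_i^p\le4^pp!$. For $0<\theta<1/4$, expanding the exponential yields
$$\ln\mathbb Ee^{\theta(U-\kappa k)}\le\frac{16k\theta^2}{1-4\theta}.$$
For $z>0$, Markov's inequality with $\theta=\sqrt z/(4\sqrt k+4\sqrt z)$ gives $\mathbb P(U>\kappa k+8\sqrt{kz}+4z)\le e^{-z}$. This threshold is at most $(\sqrt{\kappa k}+4\sqrt z)^2$. Hence $\mathbb P(G>z)\le e^{-z}$, and integration gives the claim. □

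## REFERENCES

Abbasi-Yadkori, Y., D. Pál, and C. Szepesvári. 2011. "Improved algorithms for linear stochastic bandits". *Advances in Neural Information Processing Systems* 24.

Ankenman, B., B. L. Nelson, and J. Staum. 2010. "Stochastic kriging for simulation metamodeling". *Operations Research* 58:371–382.

Catoni, O., and I. Giulini. 2017. "Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression". arXiv:1712.02747.

Ernst, P. A., W. S. Kendall, G. O. Roberts, and J. S. Rosenthal. 2019. "MEXIT: Maximal un-coupling times for stochastic processes". *Stochastic Processes and their Applications* 129:355–380.

Glynn, P. W., and P. Heidelberger. 1991. "Analysis of parallel replicated simulations under a completion time constraint". *ACM Transactions on Modeling and Computer Simulation* 1:3–23.

Heyde, C. C. 1975. "A supplement to the strong law of large numbers". *Journal of Applied Probability* 12:173–175.

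Howard, S. R., A. Ramdas, J. McAuliffe, and J. Sekhon. 2021. "Time-uniform, nonparametric, nonasymptotic confidence sequences". *The Annals of Statistics* 49:1055–1080.

Hu, H., and D. Simchi-Levi. 2026. "Tight sequential confidence intervals for online kernel regression". arXiv:2611.19772.

Hummel, S., and A. Q. Jaffe. 2023. "Constructing maximal germ couplings of Brownian motions with drift". arXiv preprint.

Kaufmann, E., and W. M. Koolen. 2021. "Mixture martingales revisited with applications to sequential tests and confidence intervals". *Journal of Machine Learning Research* 22(246):1–44.

Kirschner, J., and A. Krause. 2018. "Information directed sampling and bandits with heteroscedastic noise". In *Conference on Learning Theory*, 358–384. PMLR.

Lattimore, T. 2023. "A lower bound for linear and kernel regression with adaptive covariates". In *Conference on Learning Theory*. PMLR.

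Ma, T., K. A. Verchand, T. B. Berrett, T. Wang, and R. J. Samworth. 2024. "Estimation beyond missing (completely) at random". arXiv:2410.10704.

Manole, T., and A. Ramdas. 2023. "Martingale methods for sequential estimation of convex functionals and divergences". *IEEE Transactions on Information Theory* 69:4641–4658.

Manski, C. F. 2003. *Partial identification of probability distributions*. New York: Springer.

Massart, P. 1990. "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality". *The Annals of Probability* 18:1269–1283.

Shin, J., A. Ramdas, and A. Rinaldo. 2021. "On the bias, risk, and consistency of sample means in multi-armed bandits". *SIAM Journal on Mathematics of Data Science* 3:1278–1300.

Teutsch, J., O. Molodchyk, M. Leibold, T. Faulwasser, and A. Lederer. 2026. "On uniform error bounds for kernel regression under non-Gaussian noise". arXiv:2605.09757.

Wang, S., J. Xia, H. Wang, and S. H. Ng. 2026. "Principled design of expected improvement for continuous simulation optimization". arXiv:2610.18434.

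Zhang, Y., and X. Chen. 2022. "Empirical uniform bounds for heteroscedastic metamodeling". In *Proceedings of the 2022 Winter Simulation Conference*. Institute of Electrical and Electronics Engineers, Inc.
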